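# Estimation of the Radius Distribution of High-Dimensional Norm-Contoured Distributions with Unknown Norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** A norm-contoured distribution on $\mathbb R^d$ is determined by a centre, a norm and the law of its generalized radius. We estimate the law of the radius from $n$ observations when all three are unknown and $d$ is large. The radius is scaled to have second moment one, and its fourth moment is assumed to be at most $d$. Replacing the norm by the Mahalanobis distance can cause an error of order $d^{-1/2}$, which is as large as the whole spread of the radius under the usual generators. For $C\ln^9d\le\ln n\le d$, we construct an estimator whose Wasserstein error is, with high probability, at most $Cd^{-1/2}(\ln^9d/\ln n)^{1/4}$ for every norm. If a Fisher information index of the norm is bounded, as it is for the $p$-norms with fixed finite $p$, the error is of order at most $\ln^3d/\sqrt{d\ln n}$. For $d\le n\le e^{cd}$, no estimator has a worst-case error below $c/\sqrt{d\ln n}$, even if the index is at most 20. For unrestricted norms, a gap between the bounds remains. The estimator is not computationally efficient.

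**Keywords:** star-shaped distributions; norm contoured distributions; generalized radius; minimax rates; thin shell; Ehrhard's inequality

**AMS Subject Classification:** 62G05; 62H12; 60E05; 52A23

## 1. Introduction

Elliptically contoured distributions [1] reduce a multivariate density to a scatter matrix and one function of a real variable. Semiparametric estimators that exploit this reduction were given in [2,3]. Star-shaped distributions [4,5] keep the reduction and admit other contours. Liebscher and Richter [6] showed that, in fixed dimension, the law of the generalized radius and the density generator can be estimated at one-dimensional rates if the contour is known or belongs to a parametric family.

The absence of a curse of dimensionality in [6] thus rests on prior knowledge of the contour. For an unknown contour, Kamiya [7] proved consistency in fixed dimension. Xu and Samworth [8] treated an unknown convex contour with a log-concave generator. Their risk bounds, of order $n^{-1/(d+1)}$ or $n^{-2/(d+1)}$ up to logarithms, do not tend to zero when $n\le e^d$. In that range, the best general tool we know is the thin-shell theorem of Klartag and Lehec [9]. It implies that the Mahalanobis distance reproduces the generalized radius with relative error $O(d^{-1/2})$, whatever the norm. This is too coarse, because the relative spread of the radius under the generator $\exp(-r^\beta)$ is only $(\beta d)^{-1/2}$.

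The aim of this paper is to find out how much of the radius distribution can be recovered when the norm is unknown. We prove that the barrier $d^{-1/2}$ can be passed for all norms simultaneously, once $\ln n$ is large compared with $\ln^9d$. For norms with a bounded Fisher information index, the minimax rate is $(d\ln n)^{-1/2}$ up to a factor $\ln^3d$. The upper bounds come from a geometric statement: there is one finite list of norms, of controlled size, such that every symmetric convex body in isotropic position has a very thin shell with respect to some norm on the list.

Several ideas in the proofs are borrowed. Random convex bodies whose samples imitate a spherical law were used by Eldan [10] to show that volume is hard to estimate. Polynomial approximation leads to logarithmic rates in the regression problem of Bizeul and Klartag [11], where function values are observed. In our problem the radii are not observed. Ehrhard's inequality [12] was used to sharpen Gaussian concentration for convex functions in [13]. Our Gaussian parametrization follows stochastic localization [14] and the Brownian transport map [15]. The iterated Poincaré inequality in Lemma 3 is in the spirit of [16].

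Section 2 describes the model and the index. Section 3 contains the estimator, the upper and lower bounds, and an application to power exponential distributions. All remaining proofs are collected in Section 4.

## 2. Norm-Contoured Distributions

### 2.1. The Distribution Class

Let $K\subset\mathbb R^d$ be a convex body with $K=-K$, so that its Minkowski functional $h_K$ is a norm. Let $X$ have the density
$$\varphi_{g,K,\mu}(x)=C(g,K)\,g(h_K(x-\mu)).$$
By [5],
$$X=\mu+RU,\tag{1}$$
where $R=h_K(X-\mu)$ and $U$ are independent. The law of $U$ is the star-generalized uniform distribution, or cone measure, on the boundary of $K$. We write $F_R$ for the distribution function of $R$. As in [6], the scale of $K$ is fixed by the second moment of $R$.

**Assumption 1.** *$K$ is a convex body with $K=-K$, $\mathbb ER^2=1$ and $\mathbb ER^4\le d$.*

No smoothness of $K$ or $g$ is required, and $g$ need not be monotone. Throughout, $c,C,C_0,c_0$ denote positive absolute constants, and $d$ exceeds a sufficiently large absolute constant. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$ is the $L^2$ norm of a random vector.

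### 2.2. The Fisher Information Index

Define
$$J(K)=d\;\mathbb E\,\langle \mathrm{Cov}(U)\nabla h_K(U),\nabla h_K(U)\rangle .$$
This number does not change under invertible linear maps. Since $\langle U,\nabla h_K(U)\rangle=1$, the Cauchy–Schwarz inequality gives $J(K)\ge1$. Ellipsoids have $J(K)=1$. For the density proportional to $e^{-h_K}$, the trace of the product of the covariance matrix and the Fisher information matrix for location equals $(d+1)J(K)$.

**Example 1.** For the $p$-norm, $1\le p<\infty$, the vector $(|U_i|^p)$ has a Dirichlet law with parameters $1/p$. Hence, as $d\to\infty$,
$$J(K)=d^2\,\mathbb EU_1^2\;\mathbb E|U_1|^{2p-2}\longrightarrow p^2\,\Gamma(3/p)\,\Gamma(2-1/p)/\Gamma(1/p)^2 .$$
For the cube, $J(K)=(d+2)/3$.

### 2.3. Power Exponential Generators

Let $g(r)=\exp(-br^\beta)$ with $\beta\ge1$, where $b$ is determined by $\mathbb ER^2=1$.

**Lemma 1.** *If $d/\beta\to\infty$, then $\mathbb ER^4\to1$, $\beta d\,\mathrm{Var}R\to1$, and $\sqrt{\beta d}\,(R-1)$ converges in distribution to $\mathcal N(0,1)$.*

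**Proof.** $R$ is a multiple of $T^{1/\beta}$, where $T$ is gamma distributed with shape $a=d/\beta$. Let $\Lambda$ be the cumulant generating function of $(\ln T-\mathbb E\ln T)/\beta$. On $[0,4]$,
$$\Lambda''(s)=\beta^{-2}(\ln\Gamma)''(a+s/\beta)=(1+o(1))/(\beta d).$$
Moreover, $\ln R=(\ln T-\mathbb E\ln T)/\beta-\Lambda(2)/2$. The first two assertions follow. The third follows from the asymptotic normality of $\sqrt a\,(\ln T-\mathbb E\ln T)$. □

## 3. Estimation of the Radius Distribution

### 3.1. A Universal List of Norms

For a norm $h$, put
$$v_K(h)=\frac{\mathbb Eh(U)^2}{(\mathbb Eh(U))^2}-1 .$$
This squared coefficient of variation vanishes exactly when $h$ is a multiple of $h_K$. If $\mathrm{Cov}(U)$ is a multiple of the identity, then $v_K(|\cdot|)\le C/d$ by [9]. This order is attained: for the 1-norm ball, the delta method gives $v_K(|\cdot|)\sim1/(4d)$.

**Theorem 1.** *There is $C_0\ge1$ with the following property. For $d^{-1}\ln d\le t\le\ln^{-4}d$, there is a finite set $\mathcal N_t$ of norms on $\mathbb R^d$ with*
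$$\ln|\mathcal N_t|\le\exp(C_0t^{-1}\ln^5d)$$
*such that every symmetric convex body $K$ for which $\mathrm{Cov}(U)$ is a multiple of the identity satisfies*
$$\min_{h\in\mathcal N_t}v_K(h)\le\frac{C\ln d}{d}\,\min\{tJ(K),\ \sqrt t\,\ln d\}.$$

Since $v_K$ is invariant under scaling of $h$, we normalize each $h\in\mathcal N_t$ by $\max_{|x|=1}h(x)=1$.

### 3.2. The Estimator and Its Rate of Convergence

Let $X_1,\dots,X_n$ be independent copies of $X$.

**Assumption 2.** $2C_0\ln^9d\le\ln n\le d$.

Put $t=2C_0\ln^5d/\ln n$, so that $\ln|\mathcal N_t|\le\sqrt n$. Choose disjoint index sets $I_1,I_2,I_3$ of size $n_1=\lfloor n/3\rfloor$. Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance matrix over $I_1$, and put $\tilde X_i=\hat\Sigma^{-1/2}(X_i-\hat\mu)$. Define
$$\hat s_j(h)=\frac1{n_1}\sum_{i\in I_2}h(\tilde X_i)^j\quad(j=1,2),\qquad h^*\in\arg\min_{h\in\mathcal N_t}\frac{\hat s_2(h)}{\hat s_1(h)^2}.$$
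The estimators of the norm and of $F_R$ are
$$\hat h_n(x)=\frac{h^*(\hat\Sigma^{-1/2}x)}{\sqrt{\hat s_2(h^*)}},\qquad \hat F_n^R(r)=\frac1{n_1}\sum_{i\in I_3}\mathbf 1\{\hat h_n(X_i-\hat\mu)\le r\}.$$
The criterion is suggested by (1). For every norm $h$,
$$\frac{\mathbb Eh(X-\mu)^2}{(\mathbb Eh(X-\mu))^2}=\frac{1+v_K(h)}{(\mathbb ER)^2},$$
so the unknown generator contributes only a factor that does not depend on $h$. Set
$$r_n(K)=\frac1{\sqrt d}\,\min\left\{\Big(\frac{J(K)\ln^6d}{\ln n}\Big)^{1/2},\ \Big(\frac{\ln^9d}{\ln n}\Big)^{1/4}\right\}.$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. With probability at least $1-1/d$,*
$$\big\|\hat h_n(X-\hat\mu)-h_K(X-\mu)\big\|_2\le Cr_n(K)\quad\text{and}\quad\int_0^\infty|\hat F_n^R(r)-F_R(r)|\,dr\le Cr_n(K).$$
*In the first inequality, $X$ is a new observation and the sample is held fixed.*

Thus the individual radii are recovered as well as their law. The procedure does not use $J(K)$. It requires a search over a very large list, and we make no claim about computation.

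### 3.3. A Lower Bound

**Theorem 3.** *Let $n\ge d$.*

*(i) Let $q$ be an integer with $100\ln n\le q\le c_0d$. There is a random symmetric convex body $K$, with real-analytic boundary and $J(K)\le20$, such that the following two laws on $(\mathbb R^d)^n$ have total variation distance at most $1/8$:*

- *the law of a sample from the density proportional to $\exp(-|x|^q)$;*
- *the law obtained by drawing $K$ and then a sample from the density proportional to $\exp(-h_K(x)^{2q})$.*

*(ii) If $n\le e^{cd}$, then*
$$\inf_{\hat F}\ \sup\ \mathbb P\left\{\int_0^\infty|\hat F(r)-F_R(r)|\,dr\ge\frac{c}{\sqrt{d\ln n}}\right\}\ge0.4 .$$
*The infimum is over all estimators. The supremum is over all distributions that satisfy Assumption 1 with $\mu=0$ and $J(K)\le20$.*

In the common range of Theorems 2 and 3, the minimax rate on each class $\{J(K)\le J_0\}$ with fixed $J_0\ge20$ is therefore $(d\ln n)^{-1/2}$, up to a factor $\ln^3d$. On the class of all norms, the power of $\ln n$ in the rate lies between $-1/2$ and $-1/4$, up to powers of $\ln d$. We have not determined it.

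The supremum distance used in [6] admits no uniformly consistent estimator in the range of part (ii). Indeed, by Lemma 1 the two radius distribution functions in part (i) stay a fixed distance apart.

### 3.4. Application to Power Exponential Distributions

Let $\hat\sigma_n^2$ be the variance of $\hat F_n^R$, and put $\hat\beta_n=1/(d\hat\sigma_n^2)$.

**Corollary 1.** *Let $d\to\infty$ under Assumption 2. Suppose that $K$ is a symmetric convex body and that the generator is power exponential with parameter $\beta\ge1$. If $\beta d\,r_n(K)^2\to0$, then $\hat\beta_n/\beta\to1$ in probability.*

For bounded $J(K)$, the shape parameter can thus be estimated when $\beta=o(\ln n/\ln^6d)$. For an arbitrary norm, $\beta=o((\ln n/\ln^9d)^{1/2})$ suffices. On the other hand, by Theorem 3(i), an integer $\beta$ between $100\ln n$ and $c_0d$ cannot be distinguished reliably from $2\beta$.

## 4. Proofs

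In Sections 4.1–4.3, $Y$ is uniform on $K$, and $K$ is isotropic, which means $\mathrm{Cov}(Y)=I$. Then $Y=\rho U$, where $\rho^d$ is uniform on $(0,1)$ and independent of $U$. In particular, $\mathrm{Cov}(U)=\frac{d+2}dI$. Let $Z$ be an independent standard Gaussian vector, put $W_u=Y+\sqrt uZ$, and let $\nu_u$ be the law of $W_u$. The standard normal density, distribution function and tail function are $\phi$, $\Phi$ and $\bar\Phi$.

### 4.1. Auxiliary Statements

A law has Poincaré constant at most $\kappa$ if $\mathrm{Var}f\le\kappa\,\mathbb E|\nabla f|^2$ for all locally Lipschitz $f$. We use the following known results.

* **(F1)** A log-concave law on $\mathbb R^d$ with identity covariance has Poincaré constant at most $C\ln d$ [17].
* **(F2)** The law $\mathcal N(w,uI)$ conditioned on a convex set has Poincaré constant at most $u$ [18].
* **(F3)** For every norm $h$, $\mathbb Eh(Z)\le C\ln d\;\mathbb Eh(Y)$ ([19], Theorem 1.5, together with (F1)).
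* **(F4)** For the standard Gaussian measure $\gamma$, the map $A\mapsto\Phi^{-1}(\gamma(A))$ is concave under Minkowski convex combinations of convex sets [12].
* **(F5)** $|Y|\le\sqrt{d(d+2)}$ [20].

Every norm $h$ with Lipschitz constant $\mathrm{Lip}(h)$ satisfies $h\ge\mathrm{Lip}(h)|\langle e,\cdot\rangle|$ for some unit vector $e$. A log-concave variable of variance one has a density bounded by 1. Therefore
$$\mathrm{Lip}(h)\le C\,\mathbb Eh(Y).\tag{2}$$

Write $\mathcal H$ for differential entropy, and define
$$\Delta_K(t)=\mathcal H(W_t)-\ln\mathrm{vol}(K).$$
This function is nonnegative and nondecreasing.

**Lemma 2.** $\Delta_K(t)\le C\ln d+Cd\min\{tJ(K),\sqrt t\ln d\}$.

**Proof.** Let $X^*$ have density proportional to $e^{-dh_K}$. The normalizing integral is $d!\,d^{-d}\mathrm{vol}(K)$, and $\mathbb Eh_K(X^*)=1$. Hence
$$\mathcal H(X^*)=d+\ln\int e^{-dh_K}\le\ln\mathrm{vol}(K)+\ln(e\sqrt d).$$
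Nonnegativity of relative entropy gives $\mathcal H(W_t)\le d\,\mathbb Eh_K(W_t)+\ln\int e^{-dh_K}$. By (F3), $\mathbb Eh_K(W_t)\le1+C\sqrt t\ln d$. This proves the bound involving $\sqrt t$.

The Fisher information of $X^*$ is $d^2\,\mathbb E|\nabla h_K(U)|^2\le dJ(K)$, and it decreases under convolution. By de Bruijn's identity,
$$\mathcal H(X^*+\sqrt tZ)\le\mathcal H(X^*)+tdJ(K)/2 .$$
We can write $X^*=\sigma Y$, where $d\sigma$ is an independent gamma variable of shape $d+1$. Conditioning on $\sigma$ yields
$$\mathcal H(X^*+\sqrt tZ)\ge\ln\mathrm{vol}(K)+d\,\mathbb E\ln\sigma+\mathbb E\Delta_K(t/\sigma^2).$$
Since $\mathbb E\ln\sigma\ge0$ and $\mathbb P\{\sigma\le1\}\ge1/4$, the bound involving $J(K)$ follows. □

For a smooth map $F:\mathbb R^\ell\to\mathbb R^d$, regard $D^jF(x)/j!$ as a linear map from the Hilbert space $(\mathbb R^\ell)^{\otimes j}$ to $\mathbb R^d$. Let $[F]_j$ be the supremum over $x$ of its operator norm. Operator norms multiply under tensor products, and symmetrization is a contraction. Composing Taylor expansions therefore gives
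$$[G\circ F]_j\le\sum_{r\ge1}[G]_r\sum_{\substack{j_1+\dots+j_r=j\\ j_1,\dots,j_r\ge1}}[F]_{j_1}\cdots[F]_{j_r}.\tag{3}$$

Put $m_u(w)=\mathbb E(Y\mid W_u=w)$.

**Lemma 3.** *We have $0\preceq Dm_u\preceq I$, and $[m_u]_j\le u^{(1-j)/2}$ for all $j\ge1$.*

**Proof.** Fix $w$, and take expectations under the conditional law of $Y$ given $W_u=w$. By (F2), this law has Poincaré constant at most $u$. Replacing $w$ by $w+u\theta$ tilts it by $e^{\langle\theta,y\rangle}$. So $Dm_u=\mathrm{Cov}(Y)/u$, which proves the first assertion.

Let $A_j(y)$ be the $j$-th derivative of $\theta\mapsto e^{\langle\theta,y\rangle}/\mathbb Ee^{\langle\theta,Y\rangle}$ at zero. For a symmetric tensor $B$ of order $j\ge1$, put $P_B=\langle A_j,B\rangle$. Then
$$\mathbb EP_B(Y)=0,\qquad\partial_iP_B=jP_{B(e_i,\cdot)},\qquad D^jm_u(w)B=u^{-j}\,\mathbb E[YP_B(Y)].$$
We have $A_0=1$ and $\sum_i\|B(e_i,\cdot)\|_{HS}^2=\|B\|_{HS}^2$. Applying the Poincaré inequality $j$ times gives
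$$\|P_B(Y)\|_2\le j!\,u^{j/2}\|B\|_{HS}.$$
For a unit vector $e$, we also have $\mathrm{Var}\langle e,Y\rangle\le u$. The Cauchy–Schwarz inequality completes the proof. □

### 4.2. Covering the Smoothed Distributions

The Langevin equation with invariant law $\nu_1$ is
$$d\xi_s=(m_1(\xi_s)-\xi_s)\,ds+\sqrt2\,dB_s.\tag{4}$$

**Lemma 4.** *Let $\xi,\xi'$ solve (4) with the same Brownian motion and independent initial values of law $\nu_1$. If $T\ge C\ln^2d$, then $\|\xi_T-\xi_T'\|_2\le d^{-8}$.*

**Proof.** The law $\nu_1$ is log-concave with covariance $2I$. By (F1), it has Poincaré constant at most $\kappa=C\ln d\ge1$. The Hessian of its negative log-density is $H=I-Dm_1$, and $0\preceq H\preceq I$. The Cramér–Rao inequality gives $\mathbb EH\succeq I/2$. Here expectations refer to $\nu_1$.

For a vector field $f$ with mean $\bar f$,
$$|\bar f|^2\le2\,\mathbb E\langle H\bar f,\bar f\rangle\le4\,\mathbb E\langle Hf,f\rangle+4\,\mathbb E|f-\bar f|^2 .$$
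Consequently,
$$\mathbb E|f|^2\le5\kappa\,\mathbb E\big(\|Df\|_{HS}^2+\langle Hf,f\rangle\big).\tag{5}$$

The Jacobian $D_s=\partial\xi_s/\partial\xi_0$ satisfies $\dot D_s=-H(\xi_s)D_s$. For matrix-valued $A$, define
$$P_sA(w)=\mathbb E\big(D_s^TA(\xi_s)D_s\mid\xi_0=w\big).$$
By the Feynman–Kac formula, this is the semigroup on $L^2(\nu_1;\mathbb R^{d\times d})$ with generator $A\mapsto\mathcal LA-HA-AH$, where $\mathcal L$ is the generator of (4). This operator is a bounded self-adjoint perturbation of $\mathcal L$. The term $A\mapsto AH$ is nonnegative, so (5), applied to each column of $A$, gives $\|P_s\|\le e^{-s/(5\kappa)}$. Hence
$$\mathbb E\|D_T\|_{HS}^2=\int\mathrm{tr}(P_TI)\,d\nu_1\le d\,e^{-T/(5\kappa)} .$$
Finally, fix the Brownian path and apply the Poincaré inequality to $\xi_0\mapsto\xi_T$. This gives $\mathbb E|\xi_T-\xi_T'|^2\le2\kappa d\,e^{-T/(5\kappa)}$. □

**Lemma 5.** *Let $1/d\le t\le\ln^{-4}d$. The isotropic symmetric convex bodies can be divided into $N$ classes, with $\ln N\le\exp(C_0t^{-1}\ln^5d)$, such that the laws $\nu_t$ of any two bodies in one class have total variation distance at most $d^{-4}$.*

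**Proof.** We write $\nu_{t/2}$ approximately as the image of a Gaussian law under a map that is close to a polynomial of low degree.

*Step 1: construction.* Put $N_2=d^{20}$, and define $\eta$ by $(1-\eta)^{N_2}=t/2$. Then $d^{-20}\le\eta\le d^{-19}$. Let $N_1$ be the least integer such that $T=N_1\eta$ satisfies the condition of Lemma 4. With independent standard Gaussian vectors $\zeta_i$, define
$$\Theta_0=w_0,\qquad\Theta_{i+1}=G_{u_i}(\Theta_i)+\sigma_i\zeta_{i+1},\qquad G_u(w)=(1-\eta)w+\eta\,m_u(w).$$
In the first $N_1$ steps, take $u_i=1$ and $\sigma_i^2=2\eta$. In the next $N_2$ steps, take $u_i=(1-\eta)^{i-N_1}$ and $\sigma_i^2=\eta(1-\eta)u_i$. Each $G_u$ is 1-Lipschitz by Lemma 3. The final value $\Theta$ is a smooth function of $\ell\le d^{22}$ standard Gaussian variables, and $\ell$ does not depend on $K$.

*Step 2: accuracy.* The first $N_1$ steps form the Euler scheme for (4). The drift is 1-Lipschitz and has second moment $\mathbb E\,\mathrm{tr}H\le d$ under $\nu_1$. Along a stationary solution, one step therefore makes an $L^2$ error of at most $3\eta\sqrt{\eta d}$. As $G_1$ is 1-Lipschitz, the total error is at most $3T\sqrt{\eta d}$.

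Start the scheme at $\xi_0'$ and apply Lemma 4. We get $\|\xi_T-\Theta_{N_1}\|_2\le d^{-7}$. Since $\xi_0'$ is independent of $(\xi_0,B)$, the same bound holds for some deterministic starting point $w_0$, which we now fix.

For a later step, suppose that $W\sim\nu_u$ is coupled with $\Theta_i$, where $u=u_i$. Draw $Y$ from its conditional law given $W_u=W$, conditionally independently of $\Theta_i$. Then
$$W'=(1-\eta)W+\eta Y+\sigma_i\zeta_{i+1}$$
has law $\nu_{(1-\eta)u}$, and
$$W'-\Theta_{i+1}=G_u(W)-G_u(\Theta_i)+\eta\,(Y-m_u(W)).$$
The last term is conditionally centred and has second moment at most $\eta^2ud$. Hence these steps add at most $\eta d$ to the squared error in total. The quadratic Wasserstein distance between $\nu_{t/2}$ and the law of $\Theta$ is thus at most $d^{-6}$.

*Step 3: derivatives.* Since $[\Theta_{i+1}]_1^2\le[\Theta_i]_1^2+\sigma_i^2$, we have $[\Theta_i]_1\le L:=\sqrt{2T+1}$. Also,
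$$\sum_i\eta\,u_i^{-1/2}\le S:=T+3/\sqrt t .$$
Put $z=1/(8LS)$ and $b_i=\sum_{j\ge2}[\Theta_i]_jz^j$. Note that $b_0=0$ and $2Lz\le\sqrt{u_i}/2$. As long as $b_i\le Lz$, inequality (3) and Lemma 3 give
$$b_{i+1}\le b_i+\eta\sum_{r\ge2}u_i^{(1-r)/2}(Lz+b_i)^r\le b_i+8L^2z^2\,\eta\,u_i^{-1/2}.$$
The increments sum to at most $8L^2z^2S=Lz$. By induction, $b_i\le Lz$ for all $i$. Therefore
$$[\Theta]_j\le z^{-j}\quad(j\ge1),\qquad z^{-2}\le Ct^{-1}\ln^2d .$$

*Step 4: counting.* Let $\Theta^{(i)}$ be the component of degree $i$ in the Hermite expansion of $\Theta$. Then
$$\sum_i i(i-1)\cdots(i-j+1)\,\|\Theta^{(i)}\|_2^2=\mathbb E\|D^j\Theta\|_{HS}^2\le d\,(j!\,z^{-j})^2 .$$
Choose $j=\lceil13\ln d\rceil$ and $k=\lceil6j^2z^{-2}\rceil\le Ct^{-1}\ln^4d$. We obtain
$$\sum_{i>k}\|\Theta^{(i)}\|_2^2\le d\,(j/z)^{2j}(k/2)^{-j}\le d^{-12}.$$
The truncation of $\Theta$ at degree $k$ lies in the ball of radius $2\sqrt d$ in a fixed Euclidean space of dimension at most $d(\ell+1)^k$. Cover this ball by $N$ balls of radius $d^{-6}$, where $\ln N\le7d(\ell+1)^k\ln d$. This bound has the required form. Assign each body to a ball that contains its truncation.

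For two bodies in one class, the laws $\nu_{t/2}$ have Wasserstein distance at most $6d^{-6}$. After convolution with $\mathcal N(0,tI/2)$, their total variation distance is at most $6d^{-6}/\sqrt{\pi t}\le d^{-4}$. □

### 4.3. Proving the Existence of the List of Norms

The next lemma shows that the smoothed distribution lies in a thin shell of a suitable convex body. It needs no regularity of $K$.

**Lemma 6.** *There is a symmetric convex body $M$ such that*
$$\mathbb P\{1-\varepsilon\le h_M(W_t)\le1\}\ge1-2d^{-4},\qquad\varepsilon=\frac Cd\sqrt{(\Delta_K(t)+\ln d)\ln d}.$$

**Proof.** Put $p(w)=\mathbb P\{w+\sqrt tZ\in K\}$. Then $W_t$ has density $p/\mathrm{vol}(K)$, and $\Delta_K(t)=-\mathbb E\ln p(W_t)$.

By (F4), $\psi=-\Phi^{-1}\circ p$ is convex. It is even and tends to infinity at infinity. Let $M_u=\{\psi\le u\}$. By the Brunn–Minkowski inequality, $u\mapsto\mathrm{vol}(M_u)$ is log-concave. It is also nondecreasing.

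Since $p=\bar\Phi\circ\psi$, we may introduce a real variable $Q$ such that $(W_t,Q)$ has the joint density
$$\mathbf 1\{w\in M_u\}\,\phi(u)/\mathrm{vol}(K).$$
The density of $Q$ is $\mathrm{vol}(M_u)\phi(u)/\mathrm{vol}(K)$. Let $u_0\ge0$ be its mode. The ratio of this density to $\phi(u-u_0)$ is log-concave and maximal at $u_0$. Thus $|Q-u_0|$ is stochastically smaller than the modulus of a standard normal variable. With $a=\sqrt{8\ln d}$,
$$\mathbb P\{|Q-u_0|>a\}\le d^{-4}.\tag{6}$$

Given $W_t$, the variable $\bar\Phi(Q)$ is uniform on $(0,p(W_t))$. Hence
$$\tfrac12\,\mathbb EQ_+^2\le-\mathbb E\ln\bar\Phi(Q)=\Delta_K(t)+1 .$$
Together with (6), this gives $u_0\le a+2\sqrt{\Delta_K(t)+1}$.

Take $M=M_{u_0+a}$. On the event $Q\le u_0+a$, we have $W_t\in M$. Monotonicity gives $\mathrm{vol}(K)\ge\mathrm{vol}(M)\bar\Phi(u_0+a)$. Therefore
$$\mathbb P\{h_M(W_t)<1-\varepsilon,\ Q\ge u_0-a\}\le e^{-\varepsilon d}\,\frac{\bar\Phi(u_0-a)}{\bar\Phi(u_0+a)}\le e^{-\varepsilon d+2a(u_0+a+1)}.$$
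The last step uses $\phi(u)/\bar\Phi(u)\le u_++1$. For the stated $\varepsilon$, the right side is at most $d^{-4}$. Combining this with (6) proves the lemma. □

**Proof of Theorem 1.** After scaling, $K$ is isotropic. In each class of Lemma 5, choose a body $K'$ for which $\Delta_{K'}(t)$ is within 1 of the infimum over the class. Let $M$ be the body that Lemma 6 gives for $K'$, and define
$$M'=\{y:\ \mathbb P\{y+\sqrt tZ\in M\}\ge1/2\}.$$
This set is compact and symmetric, and it is convex by Prékopa's theorem. The list $\mathcal N_t$ consists of the functionals $h_{M'}$, one for each class.

Let $K$ be any member of the class, and put $\delta=3d^{-4}$. By Lemmas 5 and 6,
$$\mathbb P\{1-\varepsilon\le h_M(W_t)\le1\}\ge1-\delta,\qquad\varepsilon^2=Cd^{-2}(\Delta_K(t)+\ln d)\ln d.\tag{7}$$
Lemma 2 shows that $\varepsilon\le1/5$.

It remains to remove the Gaussian noise. By (7), Cauchy–Schwarz, (2) and Jensen's inequality,
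$$\mathbb Eh_M(W_t)\le1+\sqrt{2d\delta}\;\mathrm{Lip}(h_M)\le1+\tfrac12\,\mathbb Eh_M(W_t).$$
So $\mathbb Eh_M(Y)\le\mathbb Eh_M(W_t)\le2$. Now (F3) and $t\le\ln^{-4}d$ give
$$\mathbb P\{h_M(\sqrt tZ)\le1/2\}\ge3/4.\tag{8}$$
In particular, $M'$ contains $M/2$, so $h_{M'}$ is a norm.

If $h_{M'}(y)>1$, then $y+\sqrt tZ\notin M$ with probability at least $1/2$. If $h_{M'}(y)<1-2\varepsilon$, choose $\theta$ strictly between these two numbers. Then $y/\theta\in M'$. By (8), with probability at least $1/4$,
$$h_M(y+\sqrt tZ)\le\theta\,h_M(y/\theta+\sqrt tZ)+(1-\theta)\,h_M(\sqrt tZ)\le\frac{1+\theta}2<1-\varepsilon .$$
Comparison with (7) yields
$$\mathbb P\{1-2\varepsilon\le h_{M'}(Y)\le1\}\ge1-6\delta .$$

By (2) and (F5), $h_{M'}(Y)\le Cd\,\mathbb Eh_{M'}(Y)$. It follows that $1/2\le\mathbb Eh_{M'}(Y)\le2$, and then that
$$\mathrm{Var}\,h_{M'}(Y)\le4\varepsilon^2+Cd^2\delta\le C\varepsilon^2 .$$
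Since $h_{M'}(Y)=\rho\,h_{M'}(U)$ with independent factors, the coefficient of variation of $h_{M'}(U)$ is at most that of $h_{M'}(Y)$. Hence $v_K(h_{M'})\le C\varepsilon^2$. Lemma 2, with $td\ge\ln d$ and $J(K)\ge1$, completes the proof. □

### 4.4. Proving Convergence of the Estimators

**Proof of Theorem 2.** Call a quantity *negligible* if it is at most $d^Cn^{-c}$. Under Assumption 2, a negligible quantity is smaller than $d^{-10}$ for large $d$, whereas $r_n(K)\ge1/d$.

Let $\Sigma=\mathrm{Cov}(X)=\mathrm{Cov}(U)$. By (F5), $|\Sigma^{-1/2}U|\le d$. Chebyshev's inequality and $\mathbb ER^4\le d$ show that, except with negligible probability,
$$|\Sigma^{-1/2}(\hat\mu-\mu)|+\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{op}\le n^{-1/4}.$$
Condition on a first subsample for which this holds. By polar decomposition, there is an orthogonal matrix $O$ with $\|\hat\Sigma^{-1/2}\Sigma^{1/2}-O\|_{op}\le n^{-1/4}$. Put
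$$K^0=O\Sigma^{-1/2}K,\qquad U^0=O\Sigma^{-1/2}U,\qquad\tilde X=\hat\Sigma^{-1/2}(X-\hat\mu).$$
Then $\mathrm{Cov}(U^0)=I$ and $J(K^0)=J(K)$. For every $h\in\mathcal N_t$,
$$|h(\tilde X)-R\,h(U^0)|\le n^{-1/4}(dR+2),\qquad h(U^0)\le d,\qquad\mathbb Eh(U^0)\ge c.\tag{9}$$
The last inequality comes from (2).

Symmetrization and the maximal inequality for finitely many Rademacher sums give, for $j=1,2$,
$$\mathbb E\max_{h\in\mathcal N_t}\Big|\frac1{n_1}\sum_{i\in I_2}R_i^jh(U_i^0)^j-\mathbb ER^j\,\mathbb Eh(U^0)^j\Big|\le2d^j\sqrt{\frac{2\,\mathbb ER^{2j}\ln(2|\mathcal N_t|)}{n_1}} .$$
The right side is negligible. By (9) and Markov's inequality, except with negligible probability, all the differences $\hat s_j(h)-\mathbb ER^j\,\mathbb Eh(U^0)^j$ are uniformly negligible.

Hölder's inequality gives $d^{-1/2}\le\mathbb ER\le1$. Thus $\hat s_2(h)/\hat s_1(h)^2$ differs from $(1+v_{K^0}(h))/(\mathbb ER)^2$ by a uniformly negligible amount. Theorem 1, applied to $K^0$, now gives
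$$v_{K^0}(h^*)\le Cr_n(K)^2 .$$
Fix the second subsample as well, and put $s=\|h^*(U^0)\|_2$. By independence and $\mathbb ER^2=1$,
$$\|R\,h^*(U^0)/s-R\|_2^2=2-2\big(1+v_{K^0}(h^*)\big)^{-1/2}\le v_{K^0}(h^*).$$
By (9), $\hat R=\hat h_n(X-\hat\mu)$ differs from $R\,h^*(U^0)/s$ by a negligible amount in $L^2$. This proves the first inequality of the theorem.

Let $F$ be the conditional distribution function of $\hat R$. Then $\int|F-F_R|\le\|\hat R-R\|_2$. By (9), $\mathbb E\hat R^4\le d^C$. Therefore
$$\mathbb E\int|\hat F_n^R-F|\le n_1^{-1/2}\int_0^\infty\sqrt{1-F(r)}\,dr$$
is negligible. Markov's inequality proves the second inequality. □

**Proof of Corollary 1.** The hypothesis implies $d/\beta\to\infty$, so Lemma 1 applies and Assumption 1 holds. By Theorem 2, the standard deviations of $\hat R$ and $R$ differ by at most $Cr_n(K)=o((\beta d)^{-1/2})$ with probability tending to one. Since $\mathbb E\hat R^4\le d^C$, the difference between $\hat\sigma_n^2$ and the conditional variance of $\hat R$ is negligible in probability. Lemma 1 gives $\beta d\,\hat\sigma_n^2\to1$ in probability. □

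### 4.5. Proving the Lower Bound

**Proof of Theorem 3.** We take $c_0\le1/100$.

*Step 1: a random norm.* Let $M_q$ be the $q$-th absolute moment of $\mathcal N(0,1)$. Let $\{(s_j,G_j)\}$ be a Poisson process on $(0,\infty)\times\mathbb R^d$ with intensity
$$(2\sqrt\pi M_q)^{-1}s^{-3/2}\,ds\otimes\gamma .$$
Almost surely, $\sum s_j|G_j|^{2q}<\infty$ and the $G_j$ span $\mathbb R^d$. Hence
$$V(x)=\sum_js_j\langle G_j,x\rangle^{2q}$$
is a polynomial, and $h_K=V^{1/(2q)}$ is a norm with real-analytic unit sphere. The Laplace functional of the process [21] gives, with $G\sim\gamma$,
$$\mathbb E\,e^{-\sum_iV(x_i)}=\exp\Big(-M_q^{-1}\,\mathbb E\Big(\sum_i\langle G,x_i\rangle^{2q}\Big)^{1/2}\Big)=:\exp\Big(-\sum_i|x_i|^q+\Omega(x_1,x_2,\dots)\Big).\tag{10}$$
For one point, $\Omega=0$. For nonnegative numbers $a_i$,
$$0\le\sum a_i-\Big(\sum a_i^2\Big)^{1/2}\le\sum a_i-\max a_i\le\sum_{i<j}\sqrt{a_ia_j}.$$
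Thus
$$0\le\Omega\le\sum_{i<j}\omega(x_i,x_j),\qquad\omega(x,y)=M_q^{-1}\,\mathbb E|\langle G,x\rangle\langle G,y\rangle|^{q/2}.\tag{11}$$

Put $T=|x|^q+|y|^q$, and let $\varrho$ be the cosine of the angle between $x$ and $y$. By Cauchy–Schwarz, $\omega\le T/2$. Applying $|ab|\le\max_\pm((a\pm b)/2)^2$ to the two standardized Gaussian variables shows that
$$\omega\le\tau T\quad\text{if }|\varrho|\le1/2,\qquad\text{where }\tau=(3/4)^{q/2}\le n^{-14}.$$

Let $\mathbb E_0$ refer to independent points with density $e^{-|x|^q}/z_0$, where $z_0=\int e^{-|x|^q}dx$. Under this law, $T$ is gamma distributed with shape $a=2d/q\le d/50$ and is independent of $\varrho$. Moreover, $\mathbb P_0\{|\varrho|>1/2\}\le2e^{-d/8}$. Using $d\le n$ and $\ln n\le d/100$, we obtain
$$\chi:=\mathbb E_0[\omega e^\omega]\le\tau a(1-\tau)^{-a-1}+e^{-d/8}a\,2^{a+1}\le2n^{-10}.\tag{12}$$

*Step 2: total variation.* Put $A=z_0^{-1}\int e^{-V}$. By (10)–(12), $\mathbb EA=1$ and $\mathbb EA^2\le\mathbb E_0e^\omega\le1+\chi$. So the event $\mathcal E=\{|A-1|\le n^{-2}\}$ has probability at least $1-2n^{-6}$.

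Draw $V$, and then a sample from the density $e^{-V}/(Az_0)$. By (10), the law of any $k\le n$ sample points, restricted to $\mathcal E$, has density at most
$$(1-n^{-2})^{-k}e^{\Omega}\tag{13}$$
with respect to $\mathbb P_0$. The case $k=2$ gives $\mathbb E[\mathbf 1_{\mathcal E}\,\omega(X_1,X_2)]\le2\chi$. By (11) and Markov's inequality,
$$\mathbb P\big(\mathcal E\cap\{\Omega(X_1,\dots,X_n)>1/n\}\big)\le n^3\chi .$$
Now use (13) with $k=n$ on the set $\{\Omega\le1/n\}$. Every event of the sample has probability at most its $\mathbb P_0$-probability plus $C/n$. The total variation distance is therefore at most $C/n$.

*Step 3: the index.* For fixed $V$, let $X$ have density $f=e^{-V}/(Az_0)$, and write $X=SU$ with $S=h_K(X)$. Then $\nabla V(X)=2qS^{2q-1}\nabla h_K(U)$, and
$$(2q)^2\,\mathbb ES^2\,\mathbb ES^{4q-2}\ge(2q\,\mathbb ES^{2q})^2=d^2 .$$
Integration by parts gives $\mathbb E\nabla V\nabla V^T=\mathbb E\nabla^2V$. Hence
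$$d\,J(K)\le\mathrm{tr}\big(\mathrm{Cov}(X)\,\mathbb E\nabla^2V(X)\big)=\iint\langle\nabla^2V(x)y,y\rangle f(x)f(y)\,dx\,dy.\tag{14}$$

We average over $V$ using Mecke's formula [21] and the identity $\int_0^\infty s^{-1/2}e^{-sb}ds=\sqrt{\pi/b}$. With $b=\langle G,x\rangle^{2q}+\langle G,y\rangle^{2q}$,
$$\begin{aligned}\frac{\mathbb E[\langle\nabla^2V(x)y,y\rangle e^{-V(x)-V(y)}]}{\mathbb E\,e^{-V(x)-V(y)}}&=\frac{q(2q-1)}{M_q}\,\mathbb E\,\frac{\langle G,x\rangle^{2q-2}\langle G,y\rangle^2}{\sqrt b}\\&\le\frac{q(2q-1)}{M_q}\,\mathbb E\,|\langle G,x\rangle|^{q-2}\langle G,y\rangle^2\\&\le q(2q-1)\,|x|^{q-2}|y|^2\Big(\varrho^2+\frac1{q-1}\Big).\end{aligned}$$
The last step uses $M_{q-2}=M_q/(q-1)$.

Insert this into (14), and use $|x|^{q-2}|y|^2\le(1-\frac2q)|x|^q+\frac2q|y|^q$. By symmetry in $x$ and $y$,
$$\mathbb E[A^2J(K)]\le\frac{q(2q-1)}{2d}\,\mathbb E_0\Big[Te^\omega\Big(\varrho^2+\frac1{q-1}\Big)\Big].$$
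Split according to whether $|\varrho|\le1/2$, as in (12). Since $\mathbb E_0\varrho^2=1/d$, we find, for large $d$,
$$\mathbb E[A^2J(K)]\le(1+o(1))(2q-1)\Big(\frac1d+\frac1{q-1}\Big)+o(1)\le2.1 .$$
Thus $\mathbb P\{J(K)>20\}\le0.11$. Conditioning $K$ on $J(K)\le20$ changes the law of the sample by at most $0.11$ in total variation. With Step 2, this proves part (i).

*Step 4: separation.* Take $q=\lceil100\ln n\rceil$. For $n\le e^{cd}$ with $c$ small, we have $q\le c_0d$. Rescale the bodies so that $\mathbb ER^2=1$. This changes neither the distributions nor $J(K)$.

Let $F_0$ and $F_1$ be the radius distribution functions for the exponents $q$ and $2q$. They do not depend on $K$. If $c_0$ is small enough, Lemma 1 shows that Assumption 1 holds. It also shows that $F_0(1+x/\sqrt{qd})$ and $F_1(1+x/\sqrt{qd})$ are uniformly close to $\Phi(x)$ and $\Phi(\sqrt2x)$, respectively. Hence
$$\int_0^\infty|F_0-F_1|\,dr\ge c/\sqrt{qd}.$$
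Every estimator defines a test that chooses the nearer of $F_0$ and $F_1$. By part (i), its two error probabilities sum to at least $7/8$. One of them is therefore at least $7/16>0.4$, which proves part (ii). □
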